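\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tO}{\tilde O}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{problem}{Problem}

\title{Quantum circuit size of testing Uniformity and Orthogonality\\ with black-box samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many gates does a quantum computer need to test whether a distribution on $N$ points is uniform, or whether two distributions have disjoint supports? Bravyi, Harrow and Hassidim gave testers making $O(N^{1/3})$ queries. These testers read a large table in superposition, and it was left open whether $\tO(N^{1/3})$ ordinary gates suffice for the second task. We show that, for constant precision and for distributions given by black-box state-preparation unitaries on $\Theta(\log^2N)$ qubits, the optimal circuit size for both tasks is $N^{3/8}$ up to logarithmic factors. The lower bound allows any number of qubits, and even a quantum RAM of size $N^{1/4}$. It is proved for state-preparation oracles, not for function oracles. The upper bound holds for both. In particular, a collision of a random or two-to-one function on $N$ points can be found with $\tO(N^{3/8})$ gates, $\tO(N^{1/4})$ qubits and no quantum RAM. This improves the gate count $\tO(N^{2/5})$ of Chailloux, Naya-Plasencia and Schrottenloher.
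\end{abstract}

\section{Introduction}

\subsection{Problem statement and main results}

Consider a device that produces samples from an unknown distribution $p$ on $[N]=\{1,\ldots,N\}$ and that can be run coherently. Bravyi, Harrow and Hassidim~\cite{BHH} found that the following two problems can then be solved with $O(N^{1/3})$ queries, while a classical tester needs $\Omega(N^{1/2})$. For Uniformity this was found independently by Chakraborty et al.~\cite{CFMW}. The precision $\epsilon>0$ is a constant throughout, and a tester must be correct with probability at least $2/3$.

\begin{problem}[\bf Uniformity]${}$\\
{\rm\underline{Instance:}} Access to a distribution $p$ on $[N]$.\\
{\rm\underline{Task:}} Accept if $p$ equals the uniform distribution $u$, and reject if $\|p-u\|_1\ge\epsilon$.
\end{problem}

\begin{problem}[\bf Orthogonality]${}$\\
{\rm\underline{Instance:}} Access to distributions $p,q$ on $[N]$.\\
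{\rm\underline{Task:}} Accept if the supports of $p$ and $q$ are disjoint, and reject if $\|p-q\|_1\le2-\epsilon$.
\end{problem}

Like the collision algorithm of Brassard, H{\o}yer and Tapp~\cite{BHT}, the testers of~\cite{BHH} store about $N^{1/3}$ samples and consult this table in superposition about $N^{1/3}$ times. This is fast with a quantum RAM, but an ordinary circuit for one lookup is as large as the table. Ref.~\cite{BHH} therefore asked whether Orthogonality, for distributions generated by small classical circuits, has quantum circuits of size $\tO(N^{1/3})$. Here $\tO$ hides powers of $\log N$.

We use the standard state-preparation model~\cite{GL}. A {\em sampler} for $p$ is a unitary on $w$ qubits such that
\[
U_p|0\ra=\sum_{i\in[N]}\sqrt{p_i}\,|i\ra|g_i\ra
\]
for some unit vectors $|g_i\ra$. We call $i$ the {\em label} and $g_i$ the {\em garbage}. The model of~\cite{BHH} provides a {\em function oracle}, which maps a seed to a sample. Querying it on the uniform superposition of seeds gives a sampler, and the testers of~\cite{BHH} need nothing more than a sampler.

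A {\em circuit} is a fixed sequence of gates. Each gate is either an arbitrary unitary on any two qubits, or a possibly controlled call to a sampler or its inverse. The {\em size} is the number of gates. Intermediate measurements and classical processing are covered once they are written as gates.

\begin{theorem}\label{thm:upper}
For constant $\epsilon$ and samplers on $w$ qubits, Orthogonality and Uniformity can be tested by circuits of size $\tO(wN^{3/8})$ acting on $\tO(wN^{1/4})$ qubits.
\end{theorem}

\begin{corol}\label{cor:collision}
Let $N=2^n$, and let $H:\{0,1\}^n\to\{0,1\}^n$ be a function oracle that is two-to-one or uniformly random. A circuit of size $\tO(N^{3/8})$ on $\tO(N^{1/4})$ qubits finds a collision of $H$ with probability at least $2/3$.
\end{corol}

Our second theorem shows that the exponent $3/8$ is optimal for black-box samplers. It applies to a stronger kind of circuit. A {\em circuit with an $m$-qubit RAM} has one distinguished register of $m$ qubits. It may apply, as a single gate, any oracle-independent unitary acting on this register and on at most $w$ other qubits. This includes reading and writing the register at addresses in superposition.

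\begin{theorem}\label{thm:lower}
Let $N$ be even and $1\le m\le N^{1/3}$. There is $w=\Theta(\log^2N)$ for which the following holds. Suppose a circuit with an $m$-qubit RAM tests Orthogonality, or Uniformity, with $\epsilon\le1$, and is correct for all samplers on $w$ qubits. Then, however many qubits it uses, its size is
\[
\Omega\left(\frac{\min\{N^{3/8},\sqrt{N/m}\}}{\log^{3/2}N}\right).
\]
\end{theorem}

Thus, in the sampler model, both problems have circuit size $N^{3/8}$ up to logarithmic factors. This is polynomially more than their query complexity.

For Orthogonality, Theorem~\ref{thm:lower} is tight up to logarithmic factors for every $m$ in its range. For $m\le N^{1/4}$ this follows from Theorem~\ref{thm:upper}. For larger $m$, run the tester of~\cite[Section~5]{BHH} with a table that fits in the RAM, which costs $\tO(m+\sqrt{N/m})$. So a RAM smaller than $N^{1/4}$ gives no polynomial gain, and size $\tO(N^{1/3})$ requires a RAM of essentially $N^{1/3}$ qubits.

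\subsection{Discussion and open problems}

To our knowledge, the smallest gate count previously published for generic collision finding without quantum RAM is $\tO(N^{2/5})$~\cite{CNS}. That algorithm stores only {\em distinguished} values, which are found by Grover search. We keep this idea, but test many candidates at once. The candidates are held in superposition, as in quantum walk algorithms~\cite{Amb,MNRS}, and are compared by a sorting network, as in~\cite{Beals}. Walks without quantum RAM were studied by Jaques and Schrottenloher~\cite{JS}. Our saving comes from a cheap reflection about $M$ copies of a state. It is built from the recursion that Aaronson and Ambainis used for spatial search~\cite{AA}. Note that~\cite{CNS} needs only $\polylog N$ qubits besides its classical memory, so our improvement is in the number of gates alone.

Query lower bounds~\cite{AS} cannot go beyond $N^{1/3}$. Several recent works study the {\em space} needed to find collisions~\cite{HHL,MZ,DZ,Mem}. Theorem~\ref{thm:lower} concerns a different resource, since it places no limit on space. Wang~\cite{Wang} proved gate lower bounds for testing quantum states that exceed a sample lower bound by the number of qubits in one sample. A factor of that kind would be polylogarithmic here.

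For the lower bound, we cut a circuit of size $T$ into segments of $L$ gates. Without a RAM, each segment touches only $\tO(L)$ qubits. We show that a segment then creates a collision with probability $\tO((L^3+TL^{3/2})/N)$. Taking $L=T^{2/3}$ and adding the amplitudes gives $\tO(T^{4/3}/\sqrt N)$. The difficulty is that the few qubits of a segment may be entangled with everything sampled earlier. We use random garbage to limit what this entanglement can do.

Several ingredients of this argument have precedents. Cutting a computation into segments goes back to~\cite{BC}. We record queries in the Fourier basis, following Zhandry~\cite{Zha}. Paying for $S$ qubits of side information by taking an $S$-th power is familiar from~\cite{CGLQ}. Our potential function combines the trace exponential of~\cite{AW} with a multiplicative progress measure, as in~\cite{Spa}.

Two questions remain open. First, we do not prove Theorem~\ref{thm:lower} for function oracles, where an algorithm can evaluate chosen seeds. For the question of~\cite{BHH} as posed, our results give size $\tO(N^{3/8})$, and they show that a smaller exponent would require using the sampling circuit as more than a black-box sampler. Second, we do not treat machines in which a classical computer uses measurement outcomes to decide, at no cost, where the next gates are placed.

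Section~\ref{sec:prelim} collects standard tools and Section~\ref{sec:reflect} constructs the reflection. Sections~\ref{sec:orth} and~\ref{sec:unif} give the two testers. Section~\ref{sec:lower}, which can be read independently, proves Theorem~\ref{thm:lower}.

\section{Preliminaries}\label{sec:prelim}

Let $|\Phi\ra$ be a state, let $Q$ be a projector, and put $\lambda=\|Q|\Phi\ra\|^2$. We use two known procedures. Each consumes a single copy of $|\Phi\ra$, and afterwards applies only (controlled) phase rotations about $|\Phi\ra$ and about $Q$.
\begin{itemize}
\item {\em Amplification}~\cite{YLC}. If $\lambda\ge\lambda_0$, then $O(\lambda_0^{-1/2}\log(1/\delta))$ rotations raise the probability of $Q$ to at least $1-\delta$. If $\lambda=0$, the probability stays $0$.
\item {\em Estimation}~\cite{BHMT}. With $k$ rotations one obtains $\lambda$ to within $O(\sqrt\lambda/k+1/k^2)$, with probability at least $0.99$.
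\end{itemize}
Whether two among $M$ registers carry the same label can be computed reversibly with $M\polylog(MN)$ gates. One copies the labels, applies a sorting network, and compares neighbours.

We also need distinguished labels. Given an odd integer $b$, choose $\rho=2^{-s}$ with $1/200<\rho b^2\le1/100$. Let $R$ be the set of labels mapped to zero by a random affine map from $\mathbb F_2^{\lceil\log_2N\rceil}$ to $\mathbb F_2^s$. The events $i\in R$ are pairwise independent and have probability $\rho$. Let $|\phi_p\ra$ be obtained from $U_p|0\ra$ by $(b-1)/2$ Grover iterations that mark the labels in $R$. Preparing it takes $\tO(wb)$ gates. Its label always lies in the support of $p$, and a label $i\in R$ has probability
\begin{equation}\label{filter}
\kappa\,\frac{p_i}{p(R)},\qquad\kappa=\sin^2\left(b\arcsin\sqrt{p(R)}\right).
\end{equation}
If $b^2p(R)\le1$, this is at least $(2/\pi)^2b^2p_i\ge0.4\,b^2p_i$.

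\section{Quantum circuit for reflecting about many copies of a state}\label{sec:reflect}

The obvious reflection about $|\phi\ra^{\otimes M}$ unprepares all $M$ copies. Grover search for a register that is not in the state $|\phi\ra$ unprepares only $\sqrt M$ copies, but spends order $M$ gates to fetch each of them. A recursive search achieves both savings.

\begin{lemma}\label{lem:reflect}
Let $V$ be a circuit of size $t$ on $n$ qubits, let $|\phi\ra=V|0\ra$, and let $M=9^H$. Consider the unitary that fixes $|\phi\ra^{\otimes M}$ and multiplies its orthogonal complement by $e^{i\alpha}$. This unitary, or its controlled version, can be implemented with error $\delta$ by a circuit of size
\[
(\sqrt M\,t+Mn)\polylog(M/\delta)
\]
that uses $O(M+n)$ ancillas.
\end{lemma}

\begin{proof}
Work in the basis $V|z_1\ra\otimes\cdots\otimes V|z_M\ra$, and call register $j$ {\em marked} if $z_j\ne0$. The circuits below preserve each of these basis vectors and act on the ancillas in a way that depends on it. So it suffices to analyze one basis vector.

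Attach a tag qubit to each register. Choose $u\in\{0,\ldots,\lceil\log_2M\rceil\}$ uniformly, and set each tag independently with probability $2^{-u}$. Done coherently, this takes $O(M\log M)$ gates. Call a register {\em active} if it is marked and tagged. Suppose $x\ge1$ registers are marked. For $u=\lceil\log_2x\rceil$, exactly one register is active with probability $x2^{-u}(1-2^{-u})^{x-1}\ge1/(2e)$.

We define circuits $A_h$ acting on the first $9^h$ registers, on digits $c_1,\ldots,c_h\in[9]$, and on a flag qubit. The circuit $A_0$ flips the flag if the first register is active. It has size $O(t+n)$. For $h\ge1$, divide the $9^h$ registers into nine equal blocks, and let $B_h$ be the following circuit.
\begin{center}
\fbox{\parbox{14cm}{
Put $c_h$ into the uniform superposition.\\
Controlled on $c_h$, swap block $c_h$, including its tags, with the first block.\\
Apply $A_{h-1}$.\\
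Undo the swap.}}
\end{center}
Let $A_h$ be $B_h$ followed by one Grover iteration, which reflects about the flag and about the zero state of $c_1,\ldots,c_h$ and the flag. It uses $B_h$ or its inverse three times. Hence the sizes obey $s_h\le3s_{h-1}+O(9^hn)$, which gives $s_H=O(\sqrt M\,t+Mn)$.

If no register is active, the flag is never raised. If exactly one of the $9^h$ registers is active, then $A_h$ raises the flag with probability $\pi_h$, where $\pi_0=1$ and
\[
\pi_h=\frac{\pi_{h-1}}9\left(3-\frac{4\pi_{h-1}}9\right)^2=\pi_{h-1}\left(1-\frac{4\pi_{h-1}}{27}\right)^2\ge\frac{\pi_{h-1}}{1+\pi_{h-1}}.
\]
Therefore $\pi_H\ge1/(H+1)$.

Tagging followed by $A_H$ thus raises the flag with probability $0$ on $|\phi\ra^{\otimes M}$, and with probability $\Omega(1/\log^2M)$ on every other basis vector. Amplify the latter probability to $1-\delta^2/4$, using rotations about the zero state of the ancillas. Then apply the (controlled) phase $e^{i\alpha}$ to the flag and uncompute. The error is at most $\delta$ on each basis vector. Since the basis vectors are preserved, it is at most $\delta$ on every state.
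\end{proof}

We always take $\delta=N^{-2}$. The accumulated error is then $o(1)$, and we ignore it.

\section{Quantum circuit for testing Orthogonality}\label{sec:orth}

Put $\tau=3^{-8}\epsilon/(2+2\ln N)$. The tester is built from the following subroutine.
\begin{center}
\fbox{\parbox{15cm}{{\bf Match}$(p,q,j)$\\
Set $n=3^{8j}$, $b=n^{1/8}$, $M=n^{1/4}$, and draw the set $R$.\\
Prepare $|\Phi\ra=(|\phi_p\ra\otimes|\phi_q\ra)^{\otimes M}$.\\
Let $Q$ be the event that some $p$-register and some $q$-register have the same label.\\
Amplify $Q$ with $O(n^{1/8}/\tau)$ rotations, using Lemma~\ref{lem:reflect} for the rotations about $|\Phi\ra$.\\
Measure, and report a pair of registers with the same label if there is one.}}
\end{center}

\begin{lemma}\label{lem:match}
Suppose $j\ge2$ and there is a set $G$ of $n=3^{8j}$ labels with $\min(p_i,q_i)\ge\tau/n$ for all $i\in G$. Then {\bf Match}$(p,q,j)$ reports a pair with probability at least $0.9$.
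\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for Orthogonality]
First draw $O(1/\tau)$ ordinary samples from each distribution and look for a common label. Then run {\bf Match}$(p,q,j)$ for every $j\ge2$ with $3^{8j}\le N$. Reject if a common label is ever found. If the supports are disjoint, then $Q|\Phi\ra=0$ and none is found.

Now suppose $\|p-q\|_1\le2-\epsilon$, so that $\sum_i\min(p_i,q_i)\ge\epsilon/2$. Sort these minima in decreasing order. Since $\sum_{k\le N}1/k\le1+\ln N$, for some $k$ the $k$-th minimum is at least $\epsilon/(2k(1+\ln N))$. Round $k$ down to $n=3^{8j}$. The first $n$ minima are then at least $\tau/n$. If $j\le1$, the ordinary samples contain a common label with probability at least $0.9$. Otherwise Lemma~\ref{lem:match} applies.

Preparing $|\Phi\ra$ takes $\tO(wMb)$ gates. A rotation about $Q$ takes $\tO(M)$ gates, and a rotation about $|\Phi\ra$ takes $\tO(w(\sqrt Mb+M))$. The size of {\bf Match} is therefore
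\[
\tO(w)\cdot\left(Mb+n^{1/8}(\sqrt Mb+M)\right)=\tO(wn^{3/8}),
\]
and it uses $\tO(wM)$ qubits.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
By Markov's inequality, $p(R),q(R)\le100\rho\le b^{-2}$ except with probability $0.02$. By Chebyshev's inequality, $|G\cap R|\ge\rho n/2$ except with probability $4/(\rho n)\le0.01$. Assume that both events hold. By Eq.~(\ref{filter}), there are $\nu=\lceil\rho n/2\rceil=\Theta(n^{3/4})$ labels that each have probability at least $\theta=0.4\,\tau n^{-3/4}$ in both $|\phi_p\ra$ and $|\phi_q\ra$.

Measure the $2M$ labels of $|\Phi\ra$, which are independent. Discard outcomes at random so that, in each register, each of these $\nu$ labels survives with probability exactly $\theta$ and no other label survives. Let $X$ be the number of surviving pairs, one from $p$ and one from $q$, with equal labels. Then
\[
\mu:=\EE X=M^2\nu\theta^2=\Theta(\tau^2n^{-1/4}),\qquad\EE X^2\le\mu(1+2M\theta+\mu)\le4\mu.
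\]
Hence $\|Q|\Phi\ra\|^2\ge\Pr[X>0]\ge\mu/4$. So $O(n^{1/8}/\tau)$ rotations raise the probability of $Q$ to $0.99$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:collision}]
Split the domain into two halves according to a random nonzero linear form over $\mathbb F_2$. Let $p$ and $q$ be the distributions of $H(x)$ for $x$ uniform in each half, with $x$ as the garbage. A pair of samples with the same label is a collision of $H$.

If $H$ is two-to-one, each colliding pair is separated with probability at least $1/2$. So with probability at least $1/3$ a quarter of the pairs are separated, and then $\sum_i\min(p_i,q_i)\ge1/4$. If $H$ is random, then with probability $1-o(1)$ a constant fraction of all values is taken on both halves, and again $\sum_i\min(p_i,q_i)=\Omega(1)$. In either case a constant number of runs of the above tester finds a collision.
\end{proof}

\section{Quantum circuit for testing Uniformity}\label{sec:unif}

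Here we estimate a collision probability instead of amplifying it. Let $b=3^j$ and $M=9^j$, where $j=\lfloor\frac18\log_3N\rfloor$. Let $\zeta$ be a sufficiently small constant multiple of $\epsilon^2$, and put
\[
\kappa_0=\sin^2(b\arcsin\sqrt\rho)=\Theta(1),\qquad\mu_0=\binom M2\frac{\kappa_0^2}{\rho N}=\Theta(N^{-1/4}).
\]
\begin{center}
\fbox{\parbox{15cm}{{\bf Flat}$(p)$\\
Draw the set $R$.\\
Use estimation to tell $|p(R)-\rho|\le\zeta\rho$ from $|p(R)-\rho|\ge3\zeta\rho$. Reject in the second case.\\
Let $\lambda$ be the probability that two registers of $|\phi_p\ra^{\otimes M}$ have the same label in $R$.\\
Use estimation and Lemma~\ref{lem:reflect} to tell $\lambda\le(1+\epsilon^2/100)\mu_0$ from $\lambda\ge(1+\epsilon^2/50)\mu_0$.\\
Accept in the first case and reject in the second.}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for Uniformity]
The first estimation uses $O(b)$ rotations and the second uses $O(N^{1/8})$. So the size and the number of qubits are bounded as in Section~\ref{sec:orth}.

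By Chebyshev's inequality, $|R|=(1\pm\zeta)\rho N$ with probability $1-o(1)$. In that case the uniform distribution passes the first step with probability at least $0.99$. From now on we may assume $p(R)=(1\pm3\zeta)\rho$, so that $\kappa=(1\pm O(\zeta))\kappa_0$.

Let $p'$ be $p$ conditioned on $R$, and let $X$ count the pairs of registers with the same label in $R$. By Eq.~(\ref{filter}), $\mu:=\EE X=\binom M2\kappa^2\|p'\|_2^2$. Using $\|p'\|_3\le\|p'\|_2$ we get
\[
\EE X^2\le\mu+M(M-1)(M-2)\kappa^3\|p'\|_3^3+\mu^2\le\mu+3\mu^{3/2}+\mu^2.
\]
Therefore
\begin{equation}\label{sandwich}
\frac{\mu}{1+3\sqrt\mu+\mu}\le\lambda\le\mu.
\end{equation}
If $p$ is uniform, then $\mu\le(1+O(\zeta))\mu_0$, and the tester accepts with high probability.

If $\|p-u\|_1\ge\epsilon$, then $\sum_i(1/N-p_i)_+\ge\epsilon/2$. Every term lies in $[0,1/N]$. So by Chebyshev's inequality, the terms with $i\in R$ sum to at least $\rho\epsilon/4$ with probability $1-o(1)$. It follows that
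\[
\sum_{i\in R}(1/|R|-p'_i)_+\ge\epsilon/4-O(\zeta)\ge\epsilon/8.
\]
The Cauchy--Schwarz inequality gives $\|p'\|_2^2\ge(1+\epsilon^2/16)/|R|$, and hence $\mu\ge(1+\epsilon^2/32)\mu_0$. The left side of Eq.~(\ref{sandwich}) increases with $\mu$, and $\mu_0=o(1)$. So $\lambda\ge(1+\epsilon^2/50)\mu_0$ for large $N$, and the tester rejects with high probability.
\end{proof}

\section{Lower bounds}\label{sec:lower}

For convenience we take the domain to be $[N]\times\{0,1\}$ and allow $m\le2N^{1/3}$. This affects only constants. Elements $y\in[N]$ are called {\em sites}, and $N$ is assumed large.

\subsection{Hard instances}

Let $\ell=\lceil\log_2N\rceil$ and $K=2^{64\ell^2}$. Choose independent uniform bits $\sigma$ and $a_y$, and independent uniform phases $\eta_y$ and $\xi_{s,y,g}$, where $s\in\{0,1\}$, $y\in[N]$ and $g\in[K]$. Define states on $w=64\ell^2+\ell+2$ qubits by
\[
|\psi_s\ra=\frac1{\sqrt N}\sum_y\eta_y|\psi_{s,y}\ra,\qquad
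|\psi_{s,y}\ra=\frac1{\sqrt K}\sum_g\xi_{s,y,g}\,|y,a_y\oplus s\sigma\ra\,|g,1\ra.
\]
The last qubit makes $|\psi_s\ra$ orthogonal to $|0\ra$. Sampler number $s$ is the reflection that exchanges $|0\ra$ and $|\psi_s\ra$. It is its own inverse, and it equals
\begin{equation}\label{query}
O=I-C^\dag C+C+C^\dag-CC^\dag,\qquad C=|\psi_s\ra\la0|.
\end{equation}
For a controlled query, multiply $C$ by a projector on the control qubit. In both cases $\|C\|\le1$, and $C^\dag C$ does not depend on the random choices.

Let $p$ and $q$ be the distributions for $s=0$ and $s=1$. If $\sigma=0$, then $p=q$, and $(p+q)/2$ is at distance $1$ from uniform. If $\sigma=1$, the supports are disjoint and $(p+q)/2$ is uniform. A sampler for $(p+q)/2$ takes one more garbage qubit and $O(1)$ gates. So it suffices to bound the size of a circuit that outputs $\sigma$ with probability at least $2/3$.

We regard the state of the circuit as a function of $(\sigma,a,\xi,\eta)$, and thus as a unit vector in $L^2\otimes(\mbox{qubits})$. The functions of $\eta$ have the orthonormal basis $|d\ra=\prod_y\eta_y^{d_y}$ with $d\in\ZZ^N$. We call $d$ the {\em charge}. Informally, $d_y$ is the net number of samples taken at site $y$. Initially $d=0$, and each gate moves $d$ by at most $2$ in the $L_1$-norm. Functions of $d$ will be identified with diagonal operators. Let
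\[
\Pi=\mathbf1[\,d_y\le1\mbox{ for all }y\,]
\]
be the projector onto charges without a collision.

Fix $(\sigma,a,\xi)$, and let $e_y$ be the standard basis vectors of $\ZZ^N$. For a function $\alpha(d,y)$, define
\[
C_\alpha=\frac1{\sqrt N}\sum_{d,y}\alpha(d,y)\,|d+e_y\ra\la d|\otimes|\psi_{s,y}\ra\la0|.
\]
Taking $\alpha=1$ gives $C$. Since the states $|\psi_{s,y}\ra$ are orthonormal, $C_\alpha^\dag C_\alpha$ is diagonal in $d$, and
\begin{equation}\label{Calpha}
\|C_\alpha\|^2\le\sup_d\frac1N\sum_y|\alpha(d,y)|^2.
\end{equation}

\begin{prop}\label{prop:comm}
Let $f:\ZZ^N\to\{0,1\}$, let $U$ consist of at most $L$ gates, and let $\Phi$ be a vector. Suppose that for every $d$ within $L_1$-distance $2L$ of the charges occurring in $\Phi$, at most $t$ sites $y$ satisfy $f(d+e_y)\ne f(d)$. Then $\|[f,U]\Phi\|\le4L\sqrt{t/N}\,\|\Phi\|$.
\end{prop}

\begin{proof}
Only queries fail to commute with $f$. By the Leibniz rule and Eq.~(\ref{query}), $[f,U]$ is a sum of at most $4L$ terms. Each is a product of contractions with one factor $[f,C]$ or $[f,C]^\dag$. We have $[f,C]=C_\alpha$ with $\alpha(d,y)=f(d+e_y)-f(d)$. Only charges $d$ in the stated range contribute, so Eq.~(\ref{Calpha}) bounds this factor by $\sqrt{t/N}$.
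\end{proof}

\subsection{Reduction to a single segment}

Let $c>0$ be a small constant. Consider a circuit of size at most
\[
T=\left\lfloor c\,\ell^{-3/2}\min\{N^{3/8},\sqrt{N/m}\}\right\rfloor,
\]
and put
\[
L=\lceil T^{2/3}+m/w\rceil,\qquad S=m+L(w+1).
\]
For large $N$ we have
\begin{equation}\label{params}
L\le T\le L^{3/2},\qquad S=O(L\ell^2),\qquad2T+4SL\le N,\qquad T^2L\ell^3=O(c^2N).
\end{equation}
Cut the circuit into at most $2T/L$ segments $U_1,U_2,\ldots$ of at most $L$ gates each. {\em Every segment acts on at most $S$ qubits.} This is the only property of the gate set that we use.

Let $\Psi_0$ be the initial state and $\Psi$ the final state. Define the projected evolution by
\[
\tilde\Psi_0=\Psi_0,\qquad\tilde\Psi_j=\Pi U_j\tilde\Psi_{j-1},
\]
and let $\tilde\Psi$ be its final vector. The first lemma below is the main step. It says that the projections remove little. The second says that what remains carries little information about $\sigma$.

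\begin{lemma}\label{lem:main}
With probability $1-o(1)$ over $\xi$, the following holds for all $\sigma$, $a$ and $j$. With $(\sigma,a,\xi)$ fixed, and the norm taken over $\eta$ and the qubits,
\[
\|(I-\Pi)U_j\tilde\Psi_{j-1}\|^2=O\left(\frac{TL\sqrt S+SL^2\ell}N\right).
\]
\end{lemma}

\begin{lemma}\label{lem:clean}
There is a projector $P$ on $L^2$ such that $P(-1)^\sigma P=0$ and
\[
\|(I-P)\tilde\Psi\|=O\left(\frac T{\sqrt N}+\frac{T^2L}N\right).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Eq.~(\ref{params}), the bound in Lemma~\ref{lem:main} is $O(L^3\ell^3/N)$. Summing the norms over the segments and then averaging over $(\sigma,a,\xi)$ gives
\[
\|\Psi-\tilde\Psi\|=O\left(\frac TL\sqrt{\frac{L^3\ell^3}N}\right)+o(1)=O(c)+o(1).
\]
Lemma~\ref{lem:clean} now gives $\|(I-P)\Psi\|=O(c)+o(1)$. Let $A$ be the projector onto output $0$. If the circuit outputs $\sigma$ with probability at least $2/3$, then
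\[
\frac16\le\la\Psi|(-1)^\sigma\otimes A|\Psi\ra\le2\|(I-P)\Psi\|,
\]
where the second inequality uses $P(-1)^\sigma P=0$. This is a contradiction for small $c$ and large $N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clean}}

Write the bit $a_y\oplus s\sigma$ in the Hadamard basis $|\hat z\ra$, $z\in\{0,1\}$. Then
\[
|\psi_s\ra=\frac1{\sqrt{2NK}}\sum_{y,g,z}\chi_{s,y,g,z}\,|y,\hat z\ra|g,1\ra,\qquad
\chi_{s,y,g,z}=\eta_y\,\xi_{s,y,g}\,(-1)^{z(a_y+s\sigma)}.
\]
The functions $\chi_{s,y,g,z}$ are characters of the compact abelian group of all tuples $(\sigma,a,\xi,\eta)$. We call them {\em generators}. The characters of this group form an orthonormal basis of $L^2$. The {\em local part} of a character at $y$ is its factor depending on $\eta_y$, $a_y$ and the phases $\xi_{s,y,g}$. Distinct generators at $y$ have distinct local parts.

Call a character {\em clean} if it is a product of generators at distinct sites; the empty product is allowed. Let $P\le\Pi$ be the projector onto the span of the clean characters. A clean character is determined by its local parts. Multiplication by $(-1)^\sigma$ changes the character but none of its local parts, so $P(-1)^\sigma P=0$.

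We claim that
\begin{equation}\label{two}
(I-P)CP=(I-\Pi)CP,\qquad\|(I-P)C^\dag P\|\le N^{-1/2}.
\end{equation}
The first statement holds because a clean character times a generator either is clean or has charge $2$ at some site.

For the second, let $\chi$ be a character that is not clean. Suppose that $\chi\chi'$ is clean for a generator $\chi'$ at site $y$. Then $\chi'$ is not one of the factors of $\chi\chi'$. So the local part of $\chi$ at $y$ has charge $-1$, or has charge $0$ and is nontrivial. At every other site the local part of $\chi$ is trivial or has charge $1$. Thus $\chi$ determines $y$, and at most a fraction $1/N$ of the triples $(y,g,z)$ take $\chi$ to a clean character. The operator $PC$ maps distinct characters to orthogonal vectors, since it records $(y,g,z)$. Hence $\|PC(I-P)\|^2\le1/N$, which proves the claim.

Now let $\Phi=P\Phi$ have norm at most $1$ and be reachable by the gates applied so far, possibly with projections inserted. All charges below then satisfy $\|d\|_1\le2T$. Eqs.~(\ref{query}) and~(\ref{two}) show that $(I-P)O\Phi=\Phi'+\Phi''$, where
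\[
\Phi'=(I-\Pi)CP(\Phi-C^\dag\Phi),\qquad\|\Phi''\|\le2/\sqrt N.
\]
Adding $e_y$ to $d$ can change the value of $\Pi$ only if $d_y=1$, which holds for at most $2T$ sites. So Eq.~(\ref{Calpha}) gives $\|\Phi'\|\le2\sqrt{2T/N}$. Let $U'$ be the remainder of the current segment. Since $\Pi\Phi'=0$, Proposition~\ref{prop:comm} gives
\[
\|\Pi U'\Phi'\|=\|[\Pi,U']\Phi'\|\le16LT/N.
\]

Insert $P$ after every gate of a segment $U_j$, and sum the removed parts. For a vector $\Phi$ as above at the start of the segment, we obtain
\[
\|(\Pi-P)U_j\Phi\|\le2L/\sqrt N+16L^2T/N.
\]
Finally, define $\Psi^\circ_0=\Psi_0$ and $\Psi^\circ_j=PU_j\Psi^\circ_{j-1}$. In each segment, $\|\tilde\Psi_j-\Psi^\circ_j\|$ grows by at most the last bound. There are at most $2T/L$ segments, and $\Psi^\circ_j$ lies in the range of $P$. This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:main}: few sites can change}

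Let $U=U_j$, regarded as an operator on the charge and on $S$ qubits. Put
\[
B=(I-\Pi)U\Pi,\qquad Z=B^\dag B,
\]
so that $0\le Z\le I$. We need to bound $\la\tilde\Psi_{j-1}|Z|\tilde\Psi_{j-1}\ra$. Let $\la d'|Z^k|d\ra$ denote the corresponding block, a matrix on $S$ qubits. Let $|v|_0$ be the number of nonzero entries of $v$.

The operator $Z^S$ contains up to $2SL$ queries. Nevertheless it can change the charge at only a few sites, because each change requires storing or supplying a piece of garbage.

\begin{lemma}\label{lem:local}
With probability $1-o(1)$ over $\xi$, the following holds for all $\sigma$, $a$, all segments, all $k\le S$, all $d$ with $\|d\|_1\le2T$, and all $v$:
\[
\|\la d+v|Z^k|d\ra\|\le2^SK^{-|v|_0/8}.
\]
\end{lemma}

We use a Poincar\'e inequality. Let $F$ be a smooth function of finitely many independent uniform angles. Suppose that $F$ takes values in a finite-dimensional Hilbert space and has mean zero. Then for every $t\ge2$,
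\begin{equation}\label{poincare}
\|F\|_{L^t}\le4\sqrt t\,\|\nabla F\|_{L^t},
\end{equation}
where the gradient carries the Hilbert--Schmidt norm. Indeed, for functions of a standard Gaussian vector $x$, Pisier's inequality~\cite[Theorem~2.2]{Pis} states that
\[
\|F-\EE F\|_{L^t}\le\frac\pi2\Big\|\sum_ix_i'\,\partial_iF(x)\Big\|_{L^t},
\]
where $x'$ is an independent copy of $x$. The right side is at most $\frac\pi2\sqrt t\,\|\nabla F\|_{L^t}$. A uniform angle is a $\sqrt{2\pi}$-Lipschitz image of a Gaussian, and Eq.~(\ref{poincare}) follows.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The block vanishes unless $\|v\|_1\le4SL$, and the bound is trivial for $v=0$. Fix everything except $\xi$, and let $h(\xi)$ be one entry of the block. Let $y_1,\ldots,y_J$ be the sites where $v$ is nonzero.

Multiplying all phases $\xi_{s,y,g}$ at one site $y$ by $e^{i\theta}$ conjugates $Z$ by $e^{i\theta d_y}$. It therefore multiplies $h$ by $e^{i\theta v_y}$. So $h$ has mean zero in the phases at each of $y_1,\ldots,y_J$, whatever the other phases are. The same is true of its derivatives at the other sites. Applying Eq.~(\ref{poincare}) once for each site gives
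\begin{equation}\label{iterated}
\|h\|_{L^t}\le(4\sqrt t)^J\sup_\xi\|\nabla_{y_1}\cdots\nabla_{y_J}h\|_2.
\end{equation}
Here $\nabla_y$ is the gradient in the angles of the phases $\xi_{s,y,g}$ at site $y$.

The function $h$ is a matrix element of a product of at most $2SL\le N$ queries and of contractions that do not depend on $\xi$. In Eq.~(\ref{query}), only four occurrences of $C$ or $C^\dag$ depend on $\xi$. Each is linear in $\xi$ or $\bar\xi$, so two derivatives at different sites cannot act on the same occurrence. The tensor in Eq.~(\ref{iterated}) is therefore a sum of at most $(4N)^J$ tensors, each indexed by $(g_1,\ldots,g_J)\in[K]^J$.

Up to a phase, an entry of such a tensor is $(NK)^{-J/2}$ times a matrix element of a product of contractions with $J$ insertions. The $i$-th insertion is $E_{g_i}$ or $E_{g_i}^\dag$. Here $E_g$ raises the charge at $y=y_i$ and applies $|y,a_y\oplus s\sigma\ra|g,1\ra\la0|$ to a query register, possibly with a control. For every vector $\Phi$,
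\[
\sum_g\|E_g^\dag\Phi\|^2\le\|\Phi\|^2,\qquad\sum_g\|E_g\Phi\|^2\le K\|\Phi\|^2.
\]
If $J'$ of the insertions are of the form $E_g$, the squared norm of the tensor is thus at most $(NK)^{-J}K^{J'}$. Reading the product in the opposite direction gives the bound $(NK)^{-J}K^{J-J'}$. One of these two bounds is at most $K^{-J/2}$.

Taking $t=N$, we conclude that $\|h\|_{L^N}\le(16N^{3/2}K^{-1/4})^J$. By Markov's inequality,
\[
\Pr\left[\,|h|>K^{-J/8}\right]\le(16N^{3/2}K^{-1/8})^{JN}\le K^{-N/16}.
\]
There are at most $8^N$ integer vectors of $L_1$-norm at most $N$, and $S\le N$. So there are only $2^{O(N)}$ choices of $\sigma$, $a$, the segment, $k$, $d$, $v$ and the entry. A union bound controls all entries at once. The norm of a block is at most $2^S$ times its largest entry.
\end{proof}

From now on, fix $\sigma$, $a$, and a value of $\xi$ for which Lemma~\ref{lem:local} holds. Put $r=\lceil S/\ell\rceil$ and
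\[
\Lambda=\{v\in\ZZ^N:\ |v|_0\le r,\ \|v\|_1\le4SL\}.
\]
Let $\Lambda_d$ be the projector onto the charges in $d+\Lambda$. At most $N^{3J}$ vectors satisfy $|v|_0=J$ and $\|v\|_1\le N$. Hence, for every $k\le S$,
\begin{equation}\label{far}
|\Lambda|\le2N^{3r}\le2^{4S},\qquad
\sum_{v\notin\Lambda}\ \max_{\|d\|_1\le2T}\|\la d+v|Z^k|d\ra\|\le2^S\sum_{J>r}N^{3J}K^{-J/8}\le N^{-6S}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:main}: typical charges}

Write $\tilde\Psi_{j-1}=\sum_d|d\ra\otimes\Phi_d$, and put $\mu(d)=\|\Phi_d\|^2$. The measure $\mu$ has total mass at most $1$. It is supported on charges with $\|d\|_1\le2T$ and $d_y\le1$ for all $y$. Define
\[
\gamma=\frac{16L^2}N,\qquad\beta=\frac{\sqrt S}L,\qquad\Delta=\gamma\,(8\beta T+10S\ell).
\]
We next show that, starting near a typical charge, the segment rarely creates a collision, whatever the state of its qubits.

\begin{lemma}\label{lem:typical}
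The charges $d$ with $\|B\Lambda_d\|^2>\Delta$ have total $\mu$-measure at most $N^{-2S}$.
\end{lemma}

\begin{proof}
For any $d\in\ZZ^N$ let $Y(d)=\{y:d_y\ge1\}$. Fix $d$ in the support of $\mu$. The operator $U$ commutes with translations of the charge, so we may describe the charge by its offset $v$ from $d$. Define the projectors
\[
P_y=\mathbf1[\,v_y\ge1\,],\qquad P'=\mathbf1[\,d_y+v_y\ge2\mbox{ for some }y\notin Y(d)\,].
\]
Then $I-\Pi\le P'+\sum_{y\in Y(d)}P_y$, and each projector on the right vanishes on the range of $\Pi$. So for $\Phi$ in the range of $\Pi\Lambda_d$,
\[
\|B\Phi\|^2\le\|[P',U]\Phi\|^2+\sum_{y\in Y(d)}\|[P_y,U]\Phi\|^2.
\]
Adding $e_y$ to $v$ can change $P'$ only if $v_y\ge1$. Within distance $2L$ of $\Lambda$, this holds for at most $r+2L\le3S$ sites. By Proposition~\ref{prop:comm}, the first term is at most $3\gamma S\|\Phi\|^2$.

Let $G_y$ be the compression of $[P_y,U]^\dag[P_y,U]$ to offsets in $\Lambda$. We have shown that
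\begin{equation}\label{BG}
\|B\Lambda_d\|^2\le3\gamma S+\Big\|\sum_{y\in Y(d)}G_y\Big\|.
\end{equation}
The matrices $G_y$ {\em do not depend on $d$}. They act on a space of dimension at most $2^{5S}$, and they satisfy
\begin{equation}\label{G}
0\le G_y\le\gamma I,\qquad\sum_yG_y\le8S\,I.
\end{equation}
The first bound is Proposition~\ref{prop:comm} with $t=1$. For the second, note that $\|[P_y,U]\Phi\|^2\le2\|P_yU\Phi\|^2+2\|P_y\Phi\|^2$. The operator $\sum_yP_y$ is at most $r$ on the offsets occurring in $\Phi$, and at most $r+2L$ on those occurring in $U\Phi$.

It remains to show that the earlier part of the circuit cannot steer $Y(d)$ so as to make Eq.~(\ref{BG}) large. For all $d\in\ZZ^N$ define
\[
W(d)=\tr\exp\Big(\frac1\gamma\sum_{y\in Y(d)}G_y\Big).
\]
Let $\varrho_d$ be this matrix exponential divided by its trace, and put $t_y=\tr(\varrho_dG_y)/\gamma$. By Eq.~(\ref{G}), $0\le t_y\le1$ and $\sum_yt_y\le8S/\gamma$.

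The set $Y(d+e_y)$ is either $Y(d)$ or $Y(d)\cup\{y\}$. We use monotonicity of the trace exponential, the Golden--Thompson inequality $\tr e^{X+X'}\le\tr(e^Xe^{X'})$, and the bound $e^x\le1+2x$ on $[0,1]$. Together they give
\[
1\le W(d+e_y)/W(d)\le1+2t_y.
\]
Put $F=\sqrt W$. Then the ratio $F(d+e_y)/F(d)$ and its inverse are both within $t_y$ of $1$. Since $\frac1N\sum_yt_y^2\le8S/(\gamma N)\le\beta^2$, Eq.~(\ref{Calpha}) yields
\[
\|FCF^{-1}-C\|\le\beta,\qquad\|FC^\dag F^{-1}-C^\dag\|=\|F^{-1}CF-C\|\le\beta.
\]
By Eq.~(\ref{query}), every query therefore satisfies $\|FOF^{-1}\|\le1+4\beta+\beta^2\le e^{4\beta}$. All other gates, and the projector $\Pi$, commute with $F$. As $W(0)\le2^{5S}$, we obtain
\[
\sum_d\mu(d)W(d)=\|F\tilde\Psi_{j-1}\|^2\le2^{5S}e^{8\beta T}.
\]
Finally, $W(d)\ge\exp(\|\sum_{y\in Y(d)}G_y\|/\gamma)$. By Markov's inequality, the norm in Eq.~(\ref{BG}) exceeds $\gamma(8\beta T+5S+2S\ell)$ only on a set of measure at most $e^{-2S\ell}\le N^{-2S}$. Outside this set, Eq.~(\ref{BG}) is at most $\Delta$.
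\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}: superpositions of charges}

Lemma~\ref{lem:typical} concerns one charge at a time, whereas $\tilde\Psi_{j-1}$ is a superposition of charges. Treating them separately costs a factor $|\Lambda|\le2^{4S}$. We pay this factor only once, for the $S$-th power of $Z$.

Let $d$ be in the support of $\mu$, and suppose that $\|\Lambda_dZ\Lambda_d\|=\|B\Lambda_d\|^2\le\Delta$. By Eq.~(\ref{far}), for $k<S$,
\[
\|\Lambda_dZ^{k+1}|d\ra\|\le\Delta\,\|\Lambda_dZ^k|d\ra\|+N^{-6S}.
\]
Therefore $\|\Lambda_dZ^S|d\ra\|\le\Delta^S+SN^{-6S}$. For every other $d$ this norm is at most $1$.

Now expand
\[
\la\tilde\Psi_{j-1}|Z^S|\tilde\Psi_{j-1}\ra=\sum_v\sum_d\big\la\Phi_{d+v}\big|\,\la d+v|Z^S|d\ra\,\big|\Phi_d\big\ra.
\]
By the Cauchy--Schwarz inequality, the inner sum has modulus at most
\[
\Big(\sum_d\mu(d)\,\|\la d+v|Z^S|d\ra\|^2\Big)^{1/2}.
\]
For $v\in\Lambda$, Lemma~\ref{lem:typical} bounds this by $\Delta^S+SN^{-6S}+N^{-S}$. By Eq.~(\ref{far}), the terms with $v\notin\Lambda$ contribute at most $N^{-6S}$ in total. Since $\Delta\ge1/N$, we conclude that
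\[
\la\tilde\Psi_{j-1}|Z^S|\tilde\Psi_{j-1}\ra\le4\cdot2^{4S}\Delta^S.
\]
We have $Z\ge0$, $\|\tilde\Psi_{j-1}\|\le1$ and $\Pi\tilde\Psi_{j-1}=\tilde\Psi_{j-1}$. Jensen's inequality then gives
\[
\|(I-\Pi)U_j\tilde\Psi_{j-1}\|^2=\la\tilde\Psi_{j-1}|Z|\tilde\Psi_{j-1}\ra\le64\,\Delta=O\left(\frac{TL\sqrt S+SL^2\ell}N\right).
\]
This proves Lemma~\ref{lem:main} and completes the proof of Theorem~\ref{thm:lower}. \qed

\end{document}
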